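# Online Tracking of Linear Subspaces: A Proof by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Crammer's loss bound for online de-noising by subspace tracking. The gradient update is an average of three matrices: the current one, a copy with one column overwritten, and the transpose of that copy. Overwriting the column exchanges the learner's error for the noise, so the bound follows from convexity. We also shorten the proof of the companion bound for the projection based algorithm, halving its constant, and prove a corrected bound for drifting subspaces.

## 1 Introduction and Problem Setting

A subspace tracker filters a stream of noisy points by learning the linear subspace that contains their clean versions. Crammer [1] introduced two such trackers, GST and PST, and bounded their loss on arbitrary input sequences.

The problem is as follows. On round $i$ the learner holds a symmetric matrix $P_i$, receives $\mathbf{x}_i\in\mathbb{R}^d$, outputs $P_i\mathbf{x}_i$ and updates its matrix. The clean point is $Q\mathbf{x}_i$, where $Q$ is an *idempotent projection*, that is, $Q=Q^\top=Q^2$. The learner sees neither $Q$ nor the clean points. The main result of [1], Theorem 1 there, states that on inputs of norm at most $R$ the GST algorithm satisfies

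$$\sum_i\|P_i\mathbf{x}_i-Q\mathbf{x}_i\|^2\;\le\;\operatorname{rank}(Q)\,R^2+\sum_i\|\mathbf{x}_i-Q\mathbf{x}_i\|^2. \tag{1}$$

We prove Eq. (1) in Sec. 2, with the same constants and no additional assumptions. The proof uses only that the squared Frobenius norm is convex, is unchanged by transposition, and is a sum over columns. Secs. 3 and 4 treat the other two loss bounds of [1] and are not needed for Eq. (1).

Previous work related to our argument is of two kinds. The first is the worst-case analysis of the LMS filter by Hassibi, Sayed and Kailath [2], Sayed and Rupp [3], and Kivinen, Warmuth and Hassibi [4], which gives the vector analogue of Eq. (1). The proof in [1] extends that analysis, and we keep its potential $\|P_i-Q\|^2$. We know of no later proof of Eq. (1); work on online PCA such as [5] concerns other algorithms and another loss. The shortest alternative we know is a direct transcription of the LMS argument to matrices, and we compare with it in Sec. 2.1.

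The second kind supplies our ingredients. Overwriting a matrix along one direction is Broyden's update [6], and averaging the result with its transpose is a step of Powell's symmetrization [7]. The effect of these operations on the Frobenius error is classical in the theory of quasi-Newton methods [8]. Schlag, Irie and Schmidhuber [9] describe the delta rule as storing a convex combination of an old and a new value. Bounding a relaxed step by convexity is standard for averaged operators [10]. Our contribution is the observation that these ideas together yield Eq. (1) almost without calculation.

**Notation:** For $\mathbf{x}\neq0$ let $\hat{\mathbf{x}}=\mathbf{x}/\|\mathbf{x}\|$ and $\hat X=\hat{\mathbf{x}}\hat{\mathbf{x}}^\top$. For matrices, $\langle M,N\rangle=\operatorname{Tr}(M^\top N)$, and $\|M\|$ is the Frobenius norm. Thus $\|M\|^2=\sum_j\|M\mathbf{u}_j\|^2$ for every orthonormal basis $\mathbf{u}_1,\dots,\mathbf{u}_d$. We call the vectors $M\mathbf{u}_j$ the *columns* of $M$ in that basis. We write $M\succeq0$ if $M$ is symmetric and positive semidefinite (PSD). The standard basis is $\mathbf{e}_1,\dots,\mathbf{e}_d$, and $(t)_+=\max\{t,0\}$. Throughout, $R>0$.

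## 2 Gradient Algorithm

The GST algorithm, without regularization, has a parameter $\alpha>0$. It starts from $P_1=0$ and sets

$$P_{i+1}=P_i+\gamma_i\Big[\hat X_i-\tfrac12\big(P_i\hat X_i+\hat X_iP_i\big)\Big],\qquad \gamma_i=\alpha\|\mathbf{x}_i\|^2. \tag{2}$$

Every $P_i$ is symmetric. A round with $\mathbf{x}_i=0$ causes no update and no loss, so we disregard such rounds.

### 2.1 Analysis

We first bound the progress made in one round.

**Lemma 1.** *If $P_i$ and $Q$ are symmetric and $\gamma_i\le1$, then the update of Eq. (2) satisfies*

$$\|P_{i+1}-Q\|^2\;\le\;\|P_i-Q\|^2-\alpha\|P_i\mathbf{x}_i-Q\mathbf{x}_i\|^2+\alpha\|\mathbf{x}_i-Q\mathbf{x}_i\|^2.$$

*Proof.* Let $T=P_i+\hat X_i-P_i\hat X_i$. This matrix fixes $\hat{\mathbf{x}}_i$ and agrees with $P_i$ on the vectors orthogonal to $\hat{\mathbf{x}}_i$. In an orthonormal basis containing $\hat{\mathbf{x}}_i$, the matrices $T-Q$ and $P_i-Q$ therefore differ in only one column, and so

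$$\|T-Q\|^2=\|P_i-Q\|^2-\|P_i\hat{\mathbf{x}}_i-Q\hat{\mathbf{x}}_i\|^2+\|\hat{\mathbf{x}}_i-Q\hat{\mathbf{x}}_i\|^2. \tag{3}$$

Eq. (2) says that $P_{i+1}=(1-\gamma_i)P_i+\frac{\gamma_i}{2}T+\frac{\gamma_i}{2}T^\top$. Since $Q$ is symmetric, $T$ and $T^\top$ are equally far from $Q$. Convexity of the squared norm gives

$$\|P_{i+1}-Q\|^2\le(1-\gamma_i)\|P_i-Q\|^2+\gamma_i\|T-Q\|^2.$$

Substitute Eq. (3) and $\gamma_i=\alpha\|\mathbf{x}_i\|^2$. ∎

Summing over the rounds gives the main theorem.¹

**Theorem 1.** *Let $\mathbf{x}_1,\mathbf{x}_2,\dots$ be a finite or infinite sequence with $\|\mathbf{x}_i\|\le R$, and run GST with $\alpha=1/R^2$. Then for every symmetric matrix $Q$,*

$$\sum_i\|P_i\mathbf{x}_i-Q\mathbf{x}_i\|^2\;\le\;R^2\|Q\|^2+\sum_i\|\mathbf{x}_i-Q\mathbf{x}_i\|^2.$$

*In particular, Eq. (1) holds for every idempotent projection $Q$.*

*Proof.* Every $\gamma_i$ is at most one. Summing Lemma 1 over $i\le m$ and using $P_1=0$ gives

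$$0\le\|P_{m+1}-Q\|^2\le\|Q\|^2-\alpha\sum_{i\le m}\|P_i\mathbf{x}_i-Q\mathbf{x}_i\|^2+\alpha\sum_{i\le m}\|\mathbf{x}_i-Q\mathbf{x}_i\|^2.$$

Multiply by $R^2$, and let $m\to\infty$ if the sequence is infinite. For an idempotent projection, $\|Q\|^2=\operatorname{Tr}Q=\operatorname{rank}(Q)$. ∎

¹ The statement in [1] has two evident misprints: it names PST in place of GST, and writes $R$ in place of $R^2$ for $\max_i\|\mathbf{x}_i\|^2$.

Let us compare this with the earlier routes. The proof of the one-round bound in [1] starts from a long identity, Eq. (9) there, whose derivation is omitted. It then applies the Cauchy–Schwarz inequality, and cancels the cross terms by a second expansion that uses $Q^2=Q$.

Transcribing the LMS argument is more economical, and also needs only symmetry of $Q$. Write $\mathbf{r}=\mathbf{x}_i-P_i\mathbf{x}_i$, $\mathbf{a}=P_i\mathbf{x}_i-Q\mathbf{x}_i$ and $G=\frac12(\mathbf{r}\mathbf{x}_i^\top+\mathbf{x}_i\mathbf{r}^\top)$. That argument consists of four calculations:

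1. Expand $\|P_i-Q+\alpha G\|^2$.
2. Evaluate the cross term, $\langle P_i-Q,G\rangle=\mathbf{a}^\top\mathbf{r}$.
3. Bound the gradient, $\alpha\|G\|^2\le\|\mathbf{r}\|^2$.
4. Complete the square, $2\mathbf{a}^\top\mathbf{r}+\|\mathbf{r}\|^2=\|\mathbf{x}_i-Q\mathbf{x}_i\|^2-\|\mathbf{a}\|^2$.

The proof of Lemma 1 replaces all four with one exchange of columns and one use of convexity. No cross term arises, and neither the gradient nor the observed residual $\mathbf{r}$ is estimated. The proof also explains the form of the bound. The learner's error is the column that is removed and the noise is the column that is inserted, so the two carry the same coefficient.

Two extreme cases show that neither coefficient in Eq. (1) can be lowered. First, let $\mathbf{x}_i=R\mathbf{e}_i$ for $i\le k$, and let $Q$ project onto the span of these points. Then $P_i\mathbf{x}_i=0$ on every round, there is no noise, and the loss is exactly $kR^2$. Second, repeat the point $R\mathbf{e}_1$ for $m$ rounds and let $Q=0$. The loss is then $(m-1)R^2$ and the noise term is $mR^2$.

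## 3 Projection Based Algorithm

Fix $\epsilon\ge0$ and let $\ell_\epsilon(\mathbf{a},\mathbf{b})=(\|\mathbf{a}-\mathbf{b}\|-\sqrt{2\epsilon})_+^2$. The $\mathrm{PST}_\epsilon$ algorithm starts from $P_1=0$ and takes $P_{i+1}$ to be the point nearest to $P_i$ in the closed convex set

$$C_i=\{P\succeq0:\ \|\mathbf{x}_i-P\mathbf{x}_i\|\le\sqrt{2\epsilon}\}.$$

### 3.1 Analysis

As in [1], we use the Pythagorean inequality [11]. If $M'$ is the point nearest to $M$ in a closed convex set containing $Q$, then

$$\|M'-M\|^2\le\|M-Q\|^2-\|M'-Q\|^2. \tag{4}$$

Indeed, Eq. (4) is equivalent to $\langle M'-M,\,Q-M'\rangle\ge0$, which holds because moving from $M'$ toward $Q$ cannot reduce the distance to $M$.

Theorem 2 of [1] is the following statement with an extra factor of two. Its proof estimates the root of a quartic equation for the step size. That estimate is unnecessary.

**Theorem 2.** *Suppose that $\|\mathbf{x}_i\|\le R$ and that an idempotent projection $Q$ satisfies $\ell_\epsilon(\mathbf{x}_i,Q\mathbf{x}_i)=0$ for all $i$. Then $\mathrm{PST}_\epsilon$ satisfies*

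$$\sum_i\ell_{4\epsilon}(Q\mathbf{x}_i,P_i\mathbf{x}_i)\le\operatorname{rank}(Q)\,R^2.$$

*Proof.* Both $P_{i+1}\mathbf{x}_i$ and $Q\mathbf{x}_i$ are within $\sqrt{2\epsilon}$ of $\mathbf{x}_i$. Hence

$$\|P_i\mathbf{x}_i-Q\mathbf{x}_i\|\le R\,\|P_i-P_{i+1}\|+2\sqrt{2\epsilon},$$

which gives $\ell_{4\epsilon}(Q\mathbf{x}_i,P_i\mathbf{x}_i)\le R^2\|P_i-P_{i+1}\|^2$. Since $Q\in C_i$ for all $i$, Eq. (4) telescopes to $\sum_i\|P_i-P_{i+1}\|^2\le\|Q\|^2=\operatorname{rank}(Q)$. ∎

The algorithm is also given in closed form in [1]. We check that the proof applies directly to that form, so that nothing depends on the equivalence of the two descriptions. The closed form leaves $P_i$ unchanged if $\|\mathbf{x}_i-P_i\mathbf{x}_i\|\le\sqrt{2\epsilon}$. Otherwise it sets

$$P_{i+1}=P_i+\gamma\hat X_i-\frac{\gamma}{2-\gamma}\big(P_i\hat X_i+\hat X_iP_i\big)+\frac{\gamma^2}{2-\gamma}\hat X_iP_i\hat X_i,$$

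with $\gamma\in[0,1]$ chosen so that $\|\mathbf{x}_i-P_{i+1}\mathbf{x}_i\|=\sqrt{2\epsilon}$.

Only Eq. (4) needs checking. Put $\mathbf{u}=\hat{\mathbf{x}}_i$, write $P_i\mathbf{u}=p\mathbf{u}-\mathbf{w}$ with $\mathbf{w}\perp\mathbf{u}$, and let $\mathbf{z}=(1-p)\mathbf{u}+\frac{2}{2-\gamma}\mathbf{w}$. Substitution gives

$$P_{i+1}-P_i=\gamma(1-p)\mathbf{u}\mathbf{u}^\top+\frac{\gamma}{2-\gamma}(\mathbf{w}\mathbf{u}^\top+\mathbf{u}\mathbf{w}^\top)=\frac\gamma2(\mathbf{z}\mathbf{u}^\top+\mathbf{u}\mathbf{z}^\top),$$

and hence $\mathbf{u}-P_{i+1}\mathbf{u}=(1-\gamma)\mathbf{z}$, a nonnegative multiple of $\mathbf{z}$. Therefore

$$\begin{aligned}\langle P_{i+1}-P_i,\,Q-P_{i+1}\rangle&=\gamma\,\mathbf{z}^\top\big[(\mathbf{u}-P_{i+1}\mathbf{u})-(\mathbf{u}-Q\mathbf{u})\big]\\&\ge\gamma\|\mathbf{z}\|\big(\|\mathbf{u}-P_{i+1}\mathbf{u}\|-\|\mathbf{u}-Q\mathbf{u}\|\big)\ge0,\end{aligned}$$

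as required.

## 4 Regularization

The regularized GST algorithm has a second parameter $B>0$. After each step of Eq. (2), it replaces the result by the nearest point of $\{P\succeq0:\operatorname{Tr}(P^L)\le B\}$, where $L=1$ in version 1 and $L=2$ in version 2. It is compared with a sequence of targets $Q_1,\dots,Q_m$, whose drift is measured by

$$A=B\sum_{i<m}\|Q_i-Q_{i+1}\|_\infty\quad\text{(version 1)},\qquad A=\sqrt B\sum_{i<m}\|Q_i-Q_{i+1}\|\quad\text{(version 2)}.$$

We take $\|\cdot\|_\infty$ to be the spectral norm.

Theorem 3 of [1] is printed with the drift term $A$, which does not scale with the data and needs a correction. For example, take $d=m=R=2$, $B=1$, $\mathbf{x}_i=2\mathbf{e}_i$ and $Q_i=\mathbf{e}_i\mathbf{e}_i^\top$. In either version both outputs are zero and there is no noise. The loss is $8$, while $R^2B+A\le4+\sqrt2$. Lemma 1 and the standard shifting argument [4, 12] give the bound with $2R^2A$ in place of $A$.

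**Theorem 3.** *Let $\|\mathbf{x}_i\|\le R$ and $\alpha=1/R^2$, and let $Q_1,\dots,Q_m$ be idempotent projections of trace at most $B$. Then both versions satisfy*

$$\sum_i\|P_i\mathbf{x}_i-Q_i\mathbf{x}_i\|^2\le R^2B+\sum_i\|\mathbf{x}_i-Q_i\mathbf{x}_i\|^2+2R^2A.$$

*Proof.* Each $Q_i$ lies in the constraint set, so by Eq. (4) regularization does not increase the distance to $Q_i$. Lemma 1 then gives

$$\alpha\|P_i\mathbf{x}_i-Q_i\mathbf{x}_i\|^2-\alpha\|\mathbf{x}_i-Q_i\mathbf{x}_i\|^2\le\|P_i-Q_i\|^2-\|P_{i+1}-Q_i\|^2.$$

The right side equals $\|P_i\|^2-\|P_{i+1}\|^2+2\langle P_{i+1}-P_i,Q_i\rangle$. Since $P_1=0$, its sum over $i\le m$ is

$$\|Q_m\|^2-\|P_{m+1}-Q_m\|^2+2\sum_{i<m}\langle P_{i+1},Q_i-Q_{i+1}\rangle.$$

This is at most $B+2A$. In version 1 we use $\langle P,D\rangle\le\operatorname{Tr}(P)\|D\|_\infty$ for $P\succeq0$, which follows by diagonalizing $P$. In version 2 we use $\langle P,D\rangle\le\|P\|\,\|D\|$. Multiplying by $R^2$ completes the proof. ∎

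We close by noting how little of the subspace structure enters Theorem 1. The proof never uses that the iterates are PSD, and idempotency serves only to write $\|Q\|^2$ as a rank. The bound holds because each update averages the current matrix with matrices in which the error has been exchanged for the noise.
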